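# PAC-Bayesian Per-Round Regret Bounds for General Decision Problems and their Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

A per-round regret bound guarantees that, with high probability, every policy played by a learner is nearly optimal. We determine, up to logarithmic factors, the worst-case price of such a guarantee over all stochastic decision problems. Assume only that some algorithm has expected cumulative regret $\sqrt{Kn}$ over $n$ rounds. We construct a strategy with per-round regret $\tilde O(\varepsilon_t+K\kappa/(t\varepsilon_t))$, where $\varepsilon_t$ is a schedule set in advance and $\kappa$ is the PAC-Bayesian complexity of the environment. For a finite class $\mathcal M$, this and an elementary bound give the rate $\min\{\sqrt{K\ln|\mathcal M|/t},\,(K/t)^{1/3}\}$. We prove that both branches are optimal. In particular, per-round regret can be polynomially larger than average regret. We also identify two broad situations in which only logarithmic factors are lost. One of them yields a polynomial-time algorithm for tabular reinforcement learning that attains the minimax rate in every episode.

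## 1 Introduction

Cumulative regret measures the cost of exploration on average over time. It allows a learner to play a very bad policy arbitrarily late, and optimistic algorithms do so. When each round is a patient or a customer, one would like every played policy to be good. A *per-round* regret bound makes this promise, with high probability and for all rounds simultaneously.

Seldin et al. (2012) derived such a bound from their PAC-Bayes-Bernstein inequality. For bandits with $K$ arms they obtained the rate $\tilde O((K/t)^{1/3})$, and they conjectured that their approach could reach $\tilde O(\sqrt{K/t})$. Their wider aim was an analysis of exploration in reinforcement learning and other rich problems, with complexity measured by the KL-divergence from a prior. Seldin et al. (2011) treated bandits with side information, again at rate $t^{-1/3}$. Flynn et al. (2023) survey later PAC-Bayesian work, and Futami and Fujisawa (2026) sharpen the multiarmed analysis under a gap assumption.

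Per-round bounds of order $t^{-1/2}$ are known for particular problems. They follow from elimination and related methods for multiarmed and contextual bandits (Even-Dar et al., 2006; Agarwal et al., 2014). Liu et al. (2024) obtained them for linear bandits and tabular Markov decision processes, in a stronger form that applies to the sampled action itself. The uniform-PAC guarantees of Dann et al. (2017) limit the number of bad rounds, but not when they occur. The general theory of interactive decision making (Foster et al., 2021, 2023) concerns cumulative regret and the quality of a final recommendation. To our knowledge, it was not known whether low cumulative regret can always be upgraded to a per-round bound of the same order.

We show that it cannot, and we find the price. Among problems with $e^\kappa$ candidate environments and cumulative regret $\sqrt{Kn}$, the best per-round rate that can always be achieved is

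$$\tilde\Theta\Big(\min\Big\{\sqrt{K\kappa/t},\ (K/t)^{1/3}\Big\}\Big).\tag{1}$$

So the rate proved by Seldin et al. is the best one that follows from learnability alone. A rate of the kind they hoped for holds in every learnable problem, once the complexity of the environment is paid for.

The upper bound has two ingredients. The first is a trial that mixes a new policy into a trusted one and doubles its weight for as long as importance weighted estimates permit. Mixing with a baseline is familiar from conservative exploration (Khezeli and Bitar, 2020; Li et al., 2023), where the baseline and the tolerance are fixed. The second ingredient chooses what to try, by simulating the given algorithm in a median of a Gibbs posterior. This is a statistical form of the halving argument of Hegedüs (1995). It uses the metric median of Nemirovski and Yudin (1983), tempered posteriors (Zhang, 2006), and a change of measure of the kind used in lower bounds by Foster et al. (2023) and Glasgow and Rakhlin (2023).

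The lower bound needs a task that must be carried out one risky step at a time, although all its steps together reveal little information. We build a noisy version of the hash chains behind proofs of sequential work (Mahmoody et al., 2013). We then reduce the number of environments by random sampling, as in Wyner (1975) and Newman (1991).

Section 2 gives the upper bounds and their applications, Section 3 gives the lower bound, and Section 4 is a discussion. The main proofs are in the appendix.

## 2 Main Results

We first state two bounds that hold in every learnable problem. We then turn to problems with more structure.

### 2.1 PAC-Bayesian Per-Round Bound for General Decision Problems

Let $\mathcal A$ be a set of actions, $\mathcal O$ a set of outcomes, and $r:\mathcal O\to[0,1]$ a reward function. We take both sets countable to avoid questions of measurability. No bound depends on their sizes. An *environment* $M$ assigns to each action $a$ a distribution $M_a$ over $\mathcal O$. A *policy* $\pi$ is a distribution over $\mathcal A$. Write

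$$R_M(a)=\mathbb E_{M_a}[r],\qquad R_M^*=\sup_aR_M(a),\qquad \Delta_M(a)=R_M^*-R_M(a),$$

and extend $R_M$ and $\Delta_M$ to policies by averaging. This covers structured bandits, contextual bandits, and episodic reinforcement learning with full or partial observation. In the last case an action is a control rule for one episode and an outcome is a trajectory.

In round $t$ a *strategy* announces a policy $\pi_t$, which is a function of the earlier actions and outcomes and of a private random seed. Then $A_t\sim\pi_t$ and $O_t\sim M_{A_t}$ are drawn. A deterministic sequence $(b_t)$ of nonnegative numbers is a *per-round bound* for a class $\mathcal M$ at level $\delta$ if some strategy satisfies

$$\mathbb P_M\big(\Delta_M(\pi_t)\le b_t\text{ for all }t\big)\ge1-\delta\qquad\text{for all }M\in\mathcal M.$$

For a real number $K\ge1$, call $\mathcal M$ *$K$-learnable* if for every $n$ some strategy satisfies

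$$\mathbb E_M\sum_{t=1}^n\Delta_M(\pi_t)\le\sqrt{Kn}\qquad\text{for all }M\in\mathcal M.$$

For multiarmed bandits, $K$ is the number of arms up to a constant factor (Audibert and Bubeck, 2009).

Let $\mu$ be a prior distribution over environments. The complexity of $M$ is

$$\kappa_t(M)=\inf_\rho\Big\{KL(\rho\|\mu)+t\,\sup_a\mathbb E_{\rho(M')}\big[\chi^2(M_a\|M'_a)\big]\Big\},$$

where $\rho$ ranges over distributions on environments and $\chi^2(P\|Q)=\sum_oP(o)^2/Q(o)-1$. A point mass shows that $\kappa_t(M)\le\ln(1/\mu(\{M\}))$. Other choices of $\rho$ handle uncountable classes. Throughout, $L_t=\ln(et/\delta)$, and $c,C$ denote positive absolute constants.

**Theorem 1 (PAC-Bayesian per-round bound).** *Let $\mathcal M$ be $K$-learnable, let $\mu$ be any prior, and let $\delta\in(0,1)$. Let $(\varepsilon_t)$ be positive and nonincreasing, with $\varepsilon_{2t}\ge\varepsilon_t/2$. There is a strategy such that for every $M\in\mathcal M$, with probability at least $1-\delta$, for all $t$ simultaneously:*

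$$\Delta_M(\pi_t)\le C\left(\varepsilon_t+\frac{L_t\,(K+L_t)\,(\kappa_t(M)+L_t)}{t\,\varepsilon_t}\right).\tag{2}$$

**Remarks:** The strategy is not told $\kappa_t(M)$, so environments favored by the prior enjoy a better bound. The schedule plays the role of the parameter $\lambda_t$ in the PAC-Bayes-Bernstein inequality. If $\ln|\mathcal M|\le\kappa$ with $\kappa\ge1$, then the uniform prior and $\varepsilon_t=\sqrt{K\kappa/t}$ give the per-round bound $\tilde O(\sqrt{K\kappa/t})$.

The second bound needs no prior. It is elementary: as in $\varepsilon$-greedy play, the given algorithm is run in a small random fraction of the rounds.

**Theorem 2.** *Every $K$-learnable class has the per-round bound $b_t=C(KL_t^2/t)^{1/3}$ at level $\delta$.*

### 2.2 Application to Reinforcement Learning

Let $h^2(P,Q)=1-\sum_o\sqrt{P(o)Q(o)}$ be the squared Hellinger distance. For a policy $p$ let $h_p^2(M,M')=\mathbb E_{p(a)}[h^2(M_a,M'_a)]$. The decision-estimation coefficient of Foster et al. (2021) is

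$$\mathrm{dec}_\gamma(\mathcal M,\bar M)=\inf_p\sup_{M\in\mathcal M}\big\{\Delta_M(p)-2\gamma\,h_p^2(M,\bar M)\big\}.$$

When it is at most $K/\gamma$, their cumulative regret bound is $\tilde O(\sqrt{Kt\ln|\mathcal M|})$. That bound already contains the complexity of the class, and the next theorem shows that it need not be paid for twice.

**Theorem 3.** *Theorem 1 remains true if $K$-learnability is replaced by the assumption that $\mathrm{dec}_\gamma(\mathcal M,\bar M)\le K/\gamma$ for all $\gamma>0$ and all environments $\bar M$.*

The complexity term can also be avoided when the given algorithm rarely changes its policy.

**Theorem 4.** *Let $K_n,B_n\ge1$ be nondecreasing. Suppose that for every $n$ some strategy has expected regret at most $\sqrt{K_nn}$ over $n$ rounds in every $M\in\mathcal M$, and changes its policy fewer than $B_n$ times. Then $\mathcal M$ has the per-round bound*

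$$b_t=CL_t\sqrt{(K_t+B_t)/t}$$

*at level $\delta$. The new strategy uses the given ones as black boxes, with polynomial overhead.*

**Corollary 5.** *Consider episodic time-inhomogeneous Markov decision processes with $S$ states, $A$ actions, horizon $H$, and rewards in $[0,1]$ at each step. There is a polynomial-time algorithm such that, with probability at least $1-\delta$, for all $t$ the randomized policy played in episode $t$ has value within $\tilde O(\sqrt{SAH^3/t})$ of the optimum.*

**Proof.** Zhang et al. (2024, Theorem 1) give a polynomial-time algorithm with the following guarantee. For every $n$ and $\delta'$, its regret over $n$ episodes is at most $\sqrt{SAH^3n}\cdot\mathrm{polylog}(SAHn/\delta')$ with probability $1-\delta'$. It recomputes its policy only when the visit count of a state-action-step triple reaches a power of two. Take $\delta'=1/n$ and divide the rewards by $H$. Theorem 4 then applies with $K_n$ and $B_n$ both equal to $SAH\cdot\mathrm{polylog}(SAHn)$. ∎

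Summed over $T$ episodes, this bound matches the minimax lower bound $\Omega(\sqrt{SAH^3T})$ of Domingues et al. (2021) up to logarithmic factors.

## 3 Limits on a Tighter Regret Bound

Theorems 3 and 4 might suggest that per-round guarantees are always free. The next theorem shows that they are not.

**Theorem 6.** *There are absolute constants $c,C_0,T_0>0$ with the following property. Let $T\ge T_0$ be an integer, let $1\le K\le T$, and let $\kappa\ge C_0\ln^3T$. There is a $K$-learnable class $\mathcal M$ with $\ln|\mathcal M|\le\kappa$ for which every per-round bound at level $1/2$ satisfies*

$$\frac1T\sum_{t=1}^Tb_t\ge c\,\min\left\{\sqrt{\frac{K\kappa}{T\ln^3T}},\ \Big(\frac KT\Big)^{1/3}\right\}.$$

Averaging the bounds of Theorems 1 and 2 over $t\le T$ gives the same quantity up to logarithmic factors. This is the precise meaning of (1). Some averaging is necessary, because a strategy can make any single round good by exploring recklessly before it.

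**Corollary 7.** *There is a single $1$-learnable class for which every per-round bound at level $1/2$ satisfies $\sum_{t\le T}b_t\ge cT^{2/3}$ for all large $T$.*

The construction works as follows. The actions are the nodes of a wide tree, and playing a node returns a random child. Every child has a hidden sign, and the returned child is very slightly more likely to be positive. A leaf pays a bonus if the signs on its path have a large sum. Following the returned children from the root earns the bonus. Skipping even a small fraction of the steps does not.

A few nodes have hidden defects that lower their reward. They add almost nothing to the cumulative regret. However, a strategy with a per-round bound can rarely afford to put much weight on a node it has not tested. It therefore descends only about $b_t$ levels in round $t$. Finally, each step leaks so little information that $e^\kappa$ randomly chosen environments are as hard as the whole family.

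## 4 Discussion

Up to logarithmic factors, a $K$-learnable problem needs $K/\varepsilon^2$ rounds to reach average regret $\varepsilon$. In the worst case, a per-round guarantee multiplies this time by $\min\{\kappa,1/\varepsilon\}$. The complexity term in (2) is thus necessary even in problems whose cumulative regret does not depend on it.

The results have limitations. The strategy of Theorem 1 is not computationally efficient in general, and its prior is over environments rather than policies. The bounds are never faster than $t^{-1/2}$, so they do not capture logarithmic cumulative regret. They also do not settle the specific conjecture of Seldin et al. (2012) about the EXP3 algorithm. We do not know whether the schedule in (2) can be tuned to $\kappa_t(M)$ automatically.

## Appendix A. Proofs

Section A.1 sets up the scheme shared by all the upper bounds. Sections A.2 and A.3 prove them, and Section A.4 proves the lower bound. We drop the subscript $M$ when it refers to the true environment.

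### A.1 Trials and Epochs

For $N=1,2,4,\dots$, *epoch $N$* consists of rounds $N,\dots,2N-1$. It has a tolerance $\varepsilon$, a confidence parameter $\ell=\lceil\ln(8N^2/\delta)\rceil$, and an *incumbent* policy $\sigma$. The first incumbent is arbitrary. The incumbent is played in all rounds not otherwise used.

When playing a mixture $(1-q)\sigma+qp$, the strategy records the indicator $\xi$ that the action came from $p$. Formally, it draws $\xi$ from its conditional law given the action.

Let $2\varepsilon\le\eta\le1$. A *trial* of a policy $p$ at scale $\eta$ estimates the gain $G=R(p)-R(\sigma)$. Its *cap* is $\bar q=\varepsilon/\eta\le1/2$. Start with the weight $q=\bar q\,2^{-i}$, $i\ge0$, that lies in $(\varepsilon/2,\varepsilon]$, and repeat:

1. Play $(1-q)\sigma+qp$ for $\lceil75q\ell/\varepsilon^2\rceil$ rounds. Let $\hat G$ be the average over these rounds of $r(O)\big(\frac\xi q-\frac{1-\xi}{1-q}\big)$.
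2. If $q=\bar q$ or $q\hat G<-2\varepsilon$, stop. Otherwise double $q$.

The trial returns its *final weight* $q$ and the *score* $\hat G-\varepsilon/(4q)$. An estimate $\hat G$ is *accurate* if $|\hat G-G|\le\varepsilon/(4q)$.

**Lemma 8.** *A trial takes at most $152\ell/(\varepsilon\eta)$ rounds. Given the past, each estimate is inaccurate with probability at most $2e^{-\ell}$. If all estimates are accurate, then:*

*(a) every weight used satisfies $qG\ge-5\varepsilon$;*

*(b) the final weight satisfies $q=\bar q$ or $q\Delta(p)>\varepsilon$;*

*(c) the score is at most $G$, and if $G\ge0$ it is at least $G-\eta/2$.*

**Proof.** A stage takes at most $76q\ell/\varepsilon^2$ rounds, and the weights sum to at most $2\bar q$. This gives the length.

The $m$ terms averaged in a stage are independent with mean $G$. Their variance and their deviation from the mean are both at most $2/q$. Since $\varepsilon/(4q)\le1/2$, Bernstein's inequality bounds the probability of inaccuracy by $2\exp(-m\varepsilon^2/(75q))\le2e^{-\ell}$.

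The first weight satisfies (a) because $q\le\varepsilon$. A weight is doubled only if $qG\ge-9\varepsilon/4$, which gives (a) for the others. Stopping before the cap implies $-qG>7\varepsilon/4$. This gives (b), since $\Delta(p)\ge-G$. It also shows that a trial with $G\ge0$ reaches the cap. The score lies between $G-\varepsilon/(2q)$ and $G$, which gives (c). ∎

At the end of an epoch, the tried policy with the highest score becomes the incumbent if its score is positive. Otherwise the incumbent is kept.

All our strategies play only $\sigma$ and mixtures $(1-q)\sigma+qp$ in which either $q\le\varepsilon$ or $q$ is a weight used by a trial of $p$ in the current epoch. They make at most $N$ estimates in epoch $N$. Each estimate is inaccurate with conditional probability at most $2e^{-\ell}$.

**Lemma 9.** *Let $\theta_N\in(0,\infty]$ satisfy $\theta_1\ge1$ and $\theta_{2N}\ge\theta_N/2$. Suppose that, given any past in which $\Delta(\sigma)\ge\theta_N$, the following event has probability at most $2e^{-\ell}$: all estimates of epoch $N$ are accurate, but no score reaches $\Delta(\sigma)/2$. Then with probability at least $1-\delta$, every round $t$ of every epoch $N$ satisfies $\Delta(\pi_t)\le2\theta_N+5\varepsilon$.*

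**Proof.** The probability that epoch $N$ contains an inaccurate estimate or the stated failure is at most $(2N+2)e^{-\ell}\le\delta/(2N)$. These bounds sum to $\delta$. Assume that none of these events occurs.

By Lemma 8(c), $\Delta(\sigma)$ never increases. It is at least halved in every epoch that starts with $\Delta(\sigma)\ge\theta_N$. So if epoch $N$ starts with $\Delta(\sigma)\le2\theta_N$, it ends with $\Delta(\sigma)\le\theta_N\le2\theta_{2N}$. By induction $\Delta(\sigma)\le2\theta_N$ in every epoch. Lemma 8(a) gives $\Delta(\pi_t)\le\Delta(\sigma)+5\varepsilon$. ∎

### A.2 Proof of Theorems 1 and 3

We use two standard facts: $h$ is a complete metric, and total variation distance is at most $\sqrt2\,h$. In particular,

$$|R_M(p)-R_{M'}(p)|\le\sqrt{2h_p^2(M,M')}.$$

Call $\mathcal M$ *$d$-explorable* if for every $\eta\in(0,1]$, every real $v$, and every environment $\bar M$, there is a policy $p$ such that

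$$v-R_M(p)\le\eta+\frac d\eta\,h_p^2(M,\bar M)\qquad\text{for all }M\in\mathcal M\text{ with }R_M^*\ge v.\tag{3}$$

Under the assumption of Theorem 3, the choice $\gamma=2K/\eta$ shows that $\mathcal M$ is $4K$-explorable. The next lemma covers Theorem 1.

**Lemma 10.** *A $K$-learnable class is $2700K$-explorable.*

**Proof.** We may assume $v\le1$. Put $f(a)=v-R_{\bar M}(a)\le1$. For every policy $p$,

$$v-R_M(p)\le f(p)+\frac\eta2+\frac1\eta h_p^2(M,\bar M).\tag{4}$$

If some action has $f(a)\le\eta/2$, the point mass on it satisfies (3). So assume that $f(a)>\eta/2$ for all $a$.

Let $n=\lceil81K/\eta^2\rceil$, and consider the strategy with regret $\sqrt{Kn}$ over $n$ rounds. Let $\tau$ be the first time at which $\sum_{s\le\tau}f(A_s)\ge n\eta/2$. Then $\tau\le n$, and the sum is at most $n\eta/2+1\le42K/\eta$. Define

$$p(a)=\frac{\mathbb E_{\bar M}\,\#\{s\le\tau:A_s=a\}}{\mathbb E_{\bar M}\,\tau}.$$

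Fix $M\in\mathcal M$ with $R_M^*\ge v$, and let $U=\sum_{s\le\tau}h^2(M_{A_s},\bar M_{A_s})$. On the event $\{U\le1/32\}$, the Cauchy-Schwarz inequality gives

$$\sum_{s\le\tau}\Delta_M(A_s)\ge\frac{n\eta}2-\sqrt{2nU}\ge\frac92\sqrt{Kn}-\frac14\sqrt n\ge4\sqrt{Kn}.$$

By Markov's inequality, $\mathbb P_M(U\le1/32)\le1/4$.

We transfer this bound to $\bar M$. Let $\mathbb P'$ be the law of the following $n$-round game. The outcome of round $s$ is drawn from $M_{A_s}$ if $\sum_{i\le s}h^2(M_{A_i},\bar M_{A_i})\le1/32$, and from $\bar M_{A_s}$ otherwise. The event $\{U\le1/32\}$ has the same probability under $\mathbb P'$ and $\mathbb P_M$.

Let $P'_s$ be the distribution used in round $s$, and let $u_s=h^2(P'_s,\bar M_{A_s})$. Then $\sum_su_s\le1/32$ on every path, so $\prod_s(1-u_s)\ge31/32$. By successive conditioning,

$$\mathbb E_{\bar M}\prod_{s\le n}\frac{\sqrt{P'_s(O_s)/\bar M_{A_s}(O_s)}}{1-u_s}=1.$$

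Hence $h^2(\mathbb P',\mathbb P_{\bar M})\le1/32$, and the two laws are within $1/4$ in total variation.

It follows that $\mathbb P_{\bar M}(U\le1/32)\le1/2$, so $\mathbb E_{\bar M}U\ge1/64$. Since $h_p^2(M,\bar M)=\mathbb E_{\bar M}U/\mathbb E_{\bar M}\tau$,

$$f(p)\le\frac{42K}{\eta\,\mathbb E_{\bar M}\tau}\le\frac{64\cdot42K}\eta\,h_p^2(M,\bar M).$$

Substitution into (4) proves (3). ∎

The next lemma gives an environment whose refutation also refutes a constant fraction of a given distribution.

**Lemma 11.** *For every distribution $\nu$ over environments there is an environment $\bar M$, called a median of $\nu$, with the following property. For every environment $M$, policy $\pi$, and integer $m$ such that $m\,h_\pi^2(M,\bar M)\ge9$:*

$$\mathbb E_{\nu(M')}\big[(1-h_\pi^2(M,M'))^m\big]\le4/5.$$

**Proof.** Fix $a$. For a distribution $Q$ over $\mathcal O$, let $\mathrm{rad}(Q)$ be the least $x$ such that $\nu\{M':h(Q,M'_a)\le x\}\ge2/3$. Two balls of mass at least $2/3$ intersect, so $h(Q,Q')\le\mathrm{rad}(Q)+\mathrm{rad}(Q')$.

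Choose $\bar M_a$ with $\mathrm{rad}(\bar M_a)\le2\inf_Q\mathrm{rad}(Q)$. This is possible even when the infimum is zero, because a minimizing sequence is then Cauchy and $\mathrm{rad}$ is 1-Lipschitz. For every $M$ we obtain $h(M_a,\bar M_a)\le3\,\mathrm{rad}(M_a)$. Therefore the set

$$\mathcal F_a=\{M':h(M_a,M'_a)\ge h(M_a,\bar M_a)/3\}$$

has $\nu$-mass at least $1/3$. Define

$$Y(M')=\frac{\mathbb E_{\pi(a)}\big[h^2(M_a,\bar M_a)\,\mathbf 1\{M'\in\mathcal F_a\}\big]}{h_\pi^2(M,\bar M)}\in[0,1].$$

Then $\mathbb E_\nu Y\ge1/3$ and $m\,h_\pi^2(M,M')\ge Y(M')$. The expectation in the lemma is thus at most $\mathbb E_\nu e^{-Y}\le1-(1-1/e)/3\le4/5$. ∎

**Proof of Theorems 1 and 3.** The class is $d$-explorable with $d=2700K$.

*The strategy.* In epoch $N$ take $\varepsilon=\varepsilon_N$. If $\varepsilon\notin[1/N,1/2]$, play $\sigma$ throughout. Otherwise consider the scales $\eta=2\varepsilon(10/9)^j\le1$, $j\ge0$. There are at most $10\ell$ of them, and each receives $\lfloor N/(10\ell)\rfloor$ rounds.

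At scale $\eta$, first play $\sigma$ for $\lceil2\ell/\eta^2\rceil$ rounds and let $u$ be the average reward. Call $u$ accurate if $|u-R(\sigma)|\le\eta/2$. By Hoeffding's inequality this fails with probability at most $2e^{-\ell}$. Set $v=u+17\eta/2$ and $\nu_0=\mu$. Then, for $i=1,\dots,J$:

1. Let $\bar M^i$ be a median of $\nu_{i-1}$, and let $p_i$ satisfy (3) for $\eta$, $v$ and $\bar M^i$.
2. Run a trial of $p_i$ at scale $\eta$, and let $q_i$ be its final weight.
3. Play $\pi^i=(1-q_i)\sigma+q_ip_i$ for $m=\lceil36d/(\varepsilon\eta)\rceil$ rounds.
4. Obtain $\nu_i$ by multiplying $\nu_{i-1}$ by the product of $\sqrt{M'_A(O)}$ over these $m$ rounds and normalizing. If the normalizer is zero, set $\nu_i=\mu$.

Here $J$ is the largest number of iterations that fits when every trial has maximal length. A scale is skipped if not even $u$ can be computed. The estimation of $u$ and each iteration take at most $C(d+\ell)/(\varepsilon\eta)$ rounds. Hence

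$$J\ge\frac{c\,\varepsilon\eta N}{\ell(d+\ell)}-3.\tag{5}$$

*The right scale.* Fix $M\in\mathcal M$ and write $\kappa=\kappa_N(M)$. We apply Lemma 9 with

$$\theta_N=18\varepsilon+\frac{C_1\ell(d+\ell)(\kappa+\ell)}{N\varepsilon},$$

where $C_1$ is a large absolute constant. The assumptions on the schedule give $\theta_{2N}\ge\theta_N/2$, and clearly $\theta_1\ge1$.

Suppose that $\Delta(\sigma)\ge\theta_N$. Then $\kappa<\infty$ and $\varepsilon\in[1/N,1/2]$, and some scale satisfies $9\eta\le\Delta(\sigma)<10\eta$. We consider only this scale. By (5), if $C_1$ is large enough, then $J\ge5(\kappa+2\ell)$. If $u$ is accurate, then $R^*-2\eta\le v\le R^*$, and (3) gives

$$\Delta(p_i)\le3\eta+\frac d\eta\,h_{p_i}^2(M,\bar M^i).\tag{6}$$

Call $p_i$ *good* if $\Delta(p_i)\le4\eta$. By Lemma 8(c), an accurate trial of a good policy scores at least $\Delta(\sigma)-9\eta/2\ge\Delta(\sigma)/2$. Let $\mathcal B_i$ be the event that $u$ and the first $i$ trials are accurate and none of $p_1,\dots,p_i$ is good. It remains to show that $\mathbb P(\mathcal B_J)\le2e^{-\ell}$.

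*Each failure shrinks the normalizer.* On $\mathcal B_i$, inequality (6) gives $h_{p_i}^2(M,\bar M^i)\ge\eta\Delta(p_i)/(4d)$. Both cases of Lemma 8(b) give $q_i\Delta(p_i)\ge\varepsilon$. Hence

$$m\,h_{\pi^i}^2(M,\bar M^i)\ge m\,q_i\,h_{p_i}^2(M,\bar M^i)\ge\frac{m\varepsilon\eta}{4d}\ge9.$$

Define

$$Z_i=\mathbb E_{\mu(M')}\prod\sqrt{M'_A(O)/M_A(O)},$$

where the product runs over the rounds of step 3 in the first $i$ iterations. Given everything before step 3 of iteration $i$, the mean of $Z_i$ is

$$Z_{i-1}\,\mathbb E_{\nu_{i-1}(M')}\big[(1-h_{\pi^i}^2(M,M'))^m\big].$$

The event $\mathcal B_i$ is determined at that moment. Lemma 11 and induction therefore give

$$\mathbb E[Z_J\mathbf 1_{\mathcal B_J}]\le(4/5)^J\le e^{-\kappa-2\ell}.\tag{7}$$

*The normalizer cannot be too small.* Choose $\rho$ with $KL(\rho\|\mu)+N\chi\le\kappa+1$, where $\chi=\sup_a\mathbb E_\rho[\chi^2(M_a\|M'_a)]$. The change of measure inequality $\mathbb E_\rho[\phi]\le KL(\rho\|\mu)+\ln\mathbb E_\mu[e^\phi]$ gives

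$$-\ln Z_J\le KL(\rho\|\mu)+\frac X2,\qquad X=\sum\mathbb E_{\rho(M')}\ln\frac{M_A(O)}{M'_A(O)},$$

with the sum over the same rounds. By Jensen's inequality, the exponential of each summand has conditional mean at most $1+\chi$. Thus $\mathbb Ee^X\le e^{N\chi}$, and $X\le N\chi+\ell$ except with probability $e^{-\ell}$. When this holds, $Z_J\ge e^{-\kappa-1-\ell/2}$. By (7) and Markov's inequality,

$$\mathbb P(\mathcal B_J)\le e^{-\ell}+e^{1-3\ell/2}\le2e^{-\ell}.$$

Lemma 9 now applies. For $N\le t<2N$ we have $\varepsilon_N\le2\varepsilon_t$, $N\varepsilon_N\ge t\varepsilon_t/2$, $\kappa_N(M)\le\kappa_t(M)$, and $\ell\le CL_t$. This gives (2). ∎

### A.3 Proof of Theorems 2 and 4

For Theorem 2 put $K_N=K$ and $\varepsilon=C_1(K\ell^2/N)^{1/3}$. For Theorem 4 put $\varepsilon=C_1\ell\sqrt{(K_N+B_N)/N}$. In both cases $C_1$ is a large absolute constant and $\theta_N=4\varepsilon$. If $\varepsilon>1/2$, play $\sigma$ throughout the epoch.

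Otherwise let $n=\lceil16K_N/\varepsilon^2\rceil$, which is at most $N$. The given strategy for horizon $n$, which we call the base strategy, has expected regret at most $n\varepsilon/4$. We make $2\ell$ independent runs of it.

When the base strategy asks for a policy $p$, we play $(1-q)\sigma+qp$ until $\xi=1$, and we pass that round's action and outcome to it. Call these *feeding rounds*. The base strategy thus sees an ordinary interaction with $M$. The weight $q$ is chosen as follows.

- For Theorem 2, take $q=\varepsilon$. A run needs $n/\varepsilon$ feeding rounds on average. We abandon it if it needs more than $4n/\varepsilon$.
- For Theorem 4, run a trial at scale $2\varepsilon$ whenever the base strategy adopts a new policy $p$, and let $q$ be its final weight. If the trial is accurate, Lemma 8(b) gives $1/q\le2+\Delta(p)/\varepsilon$. So the expected number of feeding rounds before any inaccurate estimate is at most $9n/4$. We abandon the run if it needs more than $9n$ feeding rounds.

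In both cases, the probability that a run is abandoned while all its estimates are accurate is at most $1/4$.

After a completed run, let $\hat p$ be the empirical distribution of the $n$ actions passed to the base strategy, and try $\hat p$ at scale $2\varepsilon$. If runs were never abandoned we would have $\mathbb E\Delta(\hat p)\le\varepsilon/4$. So the probability of completing a run with $\Delta(\hat p)>\varepsilon$ is at most $1/4$.

Consequently, the probability that all estimates are accurate and no run yields $\Delta(\hat p)\le\varepsilon$ is at most $2^{-2\ell}\le e^{-\ell}$. If $\Delta(\sigma)\ge4\varepsilon$, then by Lemma 8(c) such a $\hat p$ scores at least $\Delta(\sigma)-2\varepsilon\ge\Delta(\sigma)/2$.

The total number of rounds is at most

$$2\ell\Big(\frac{4n}\varepsilon+\frac{76\ell}{\varepsilon^2}\Big)\qquad\text{and}\qquad2\ell\Big(9n+\frac{76(B_N+1)\ell}{\varepsilon^2}\Big)$$

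in the two cases. Each is at most $N$ when $C_1$ is large. Lemma 9 gives $\Delta(\pi_t)\le13\varepsilon$, which proves both theorems. ∎

### A.4 Proof of Theorem 6 and Corollary 7

Set

$$D=\Big\lceil\max\Big\{K^{1/3}T^{2/3},\ \frac{C_0T\ln^3T}\kappa\Big\}\Big\rceil,\qquad F=\Big\lfloor\frac D{12\log_2T}\Big\rfloor,\qquad W=100T^2,$$

$$\alpha=\frac{4\sqrt{D\ln T}}F,\qquad\beta=\frac{10}F,\qquad g=\frac18\sqrt{\frac KD}.$$

Then $\max\{K,T^{2/3}\}\le D\le T$. Also $\alpha^2=O(\ln^3T/D)$ and $\beta=O(\ln T/D)$, with constants that do not depend on $C_0$. We take $T_0$ large throughout. It suffices to construct a class that has no per-round bound at level $1/2$ with

$$\sum_{t\le T}b_t\le Tg/10.\tag{8}$$

Since $D^3\ge KT^2$, inequality (8) implies $\sum_{t\le T}b_t\le D/80$.

**The environments.** The actions are the nodes of a complete rooted tree of depth $D$, in which every internal node has $W$ pairs of children. Write $|v|$ for the depth of $v$. An environment assigns a sign $s_w\in\{-1,1\}$ to each node other than the root, with opposite signs within each pair. It also assigns a *defect* $x_v\in[0,1/2]$ to each internal node.

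- Playing an internal node $v$ returns its child $w$ with probability $(1+\alpha s_w)/(2W)$. Independently, the reward is $0$ with probability $x_v$ and $1/2$ otherwise.
- A leaf is *valid* if the $D$ signs on its path sum to at least $\alpha(D-F/2)$. Playing a leaf gives reward $1/2+g$ if it is valid and $1/2$ otherwise.

Let $\Pi$ be the following distribution over environments. The pairs are oriented uniformly and independently. The defects are independent of each other and of the signs. A defect equals $2^{-j}$ with probability $\beta$ for each integer $1\le j\le\log_2(4T)$, and is zero otherwise.

A *walk* starts at the root and always plays the node just returned, until it has played a leaf. Let $y_i$ be the expected defect of its node at depth $i$ in a given environment. Call the environment *tame* if $\sum_{i<D}y_i/\sqrt{i+1}\le1/2$. Under $\Pi$ this sum has mean at most $2\beta\sqrt D$. So an environment is tame with probability at least $0.99$.

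**Lemma 12.** *The tame environments form a $K$-learnable class.*

**Proof.** In every environment, the signs along a walk are independent with mean $\alpha$. By Hoeffding's inequality, the walk ends in an invalid leaf with probability at most $\exp(-\alpha^2F^2/(8D))=T^{-2}$. In particular, $R^*=1/2+g$.

Repeat walks until a valid leaf is found, and then keep playing that leaf. The expected number of walks is at most $2$. In a tame environment, the first $n$ rounds of a walk have expected regret at most

$$g\min\{n,D+1\}+\frac12\sum_{i<\min\{n,D\}}y_i\le g\sqrt{2nD}+\frac{\sqrt n}4\le\frac12\sqrt{Kn}.\qquad∎$$

**The blind game.** Fix a sequence $(b_t)$ satisfying (8), and a strategy with its seed fixed. In the *blind game*, which lasts $T$ rounds, every leaf gives reward $1/2$. It can be coupled with the real game so that the two agree until a valid leaf is played.

Let $k_t(v)$ be the number of plays of $v$ before round $t$. An internal node $v$ becomes *flagged*, permanently, in the first round $t$ in which

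$$\pi_t(v)>8b_t(1+k_t(v)).$$

The flag is *harmful* if $x_v>1/(4(1+k_t(v)))$. In that case $\Delta(\pi_t)\ge\pi_t(v)x_v/2>b_t$. Order the flags by time, breaking ties in a fixed way. Let $\tau$ be the round of the $F$-th flag, or $T+1$ if there is none.

Let $\mathcal E$ be the event, in the blind game, that:

- the environment is tame;
- no valid leaf is played before round $\tau$;
- either $\tau=T+1$, or one of the first $F$ flags is harmful.

On $\mathcal E$, the real game either violates the bound or plays no valid leaf in its first $T$ rounds.

**Lemma 13.** *If the environment is drawn from $\Pi$, then $\mathbb P(\mathcal E)\ge0.95$.*

**Proof.** *Flags.* In the blind game the likelihood of a history factorizes over the defects. So the defects are independent given the history, and the law of $x_v$ depends only on the rewards observed at $v$.

Suppose that $v$ has been played $k<T$ times. Choose $j$ with $2(1+k)\le2^j<4(1+k)$. If no zero reward was seen at $v$, then $x_v>1/(4(1+k))$ has conditional probability at least $\beta(1-2^{-j})^k\ge\beta/2$. If $z$ zeros were seen, the likelihood is multiplied by the increasing function $(x/(1-x))^z$, which can only raise this probability.

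Now reveal the defects of the flagged nodes one at a time, as the flags appear. The probability that $F$ flags appear and none of them is harmful is at most $(1-\beta/2)^F\le e^{-5}<0.01$.

*Freshness.* Call a returned node *fresh* if neither member of its pair was returned earlier or lies on the path to a node played earlier. Paths include their endpoints. The returned pair is uniform, and each earlier round excludes at most one pair of children of the played node. So all returned nodes are fresh except with probability $T^2/W=0.01$.

*Slow descent.* Call a round *regular* if the played node is internal, was returned earlier, and has not been flagged in this or any earlier round. Fix a round $i$ in which a node $w_i$ is returned. For $t\ge i$, let $\mathcal C_t$ consist of $w_i$ and all nodes obtained from it through a chain of regular rounds up to time $t$. Define

$$\Phi_t=\sum_{w\in\mathcal C_t}2^{|w|-|w_i|}.$$

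Suppose that all nodes returned before round $t$ were fresh. An unflagged internal node $v\in\mathcal C_{t-1}$ was not played before it was returned. So all its $k_t(v)$ plays were regular, and they produced distinct children in $\mathcal C_{t-1}$. Summing over such nodes,

$$\mathbb E[\Phi_t-\Phi_{t-1}\mid\text{past}]\le\sum_v8b_t(1+k_t(v))\,2^{|v|+1-|w_i|}\le24\,b_t\Phi_{t-1}.$$

Thus $\Phi_t\exp(-24\sum_{i<j\le t}b_j)$, stopped at the first return that is not fresh, is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality and a union bound over $i$, all these processes stay below $100T$, except with probability $0.01$. When they do, and all returns are fresh, a chain of regular rounds that starts from $w_i$ and ends in round $t$ has at most

$$\log_2(100T)+35\sum_{i<j\le t}b_j\tag{9}$$

steps.

*Every played leaf skips many steps.* Assume freshness and (9). Suppose that a leaf is played before round $\tau$, and that fewer than $F$ of the $D$ non-root nodes on its path are still unreturned at that time.

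By freshness, the returned nodes on this path were returned in order of depth. Such a node came from a regular round unless its parent is the root, unreturned, or flagged. There are fewer than $2F$ such exceptions. So the returned nodes on the path form fewer than $2F$ chains, and these chains occupy disjoint time intervals. By (9),

$$D-F\le2F\log_2(200T)+35\sum_{t\le T}b_t\le\frac D3+\frac{35D}{80}.$$

This contradicts $F\le D/6$. Hence every leaf played before round $\tau$ has at least $F$ unreturned non-root nodes on its path.

*Such leaves are invalid.* Given a blind history with fresh returns, the orientations of the pairs are independent. The sign of a returned node has mean $\alpha$, and every other sign has mean at most $0$. The signs on a path with at least $F$ unreturned nodes therefore have total mean at most $\alpha(D-F)$. By Hoeffding's inequality, its leaf is valid with conditional probability at most $\exp(-\alpha^2F^2/(8D))=T^{-2}$. Over $T$ rounds this contributes at most $1/T\le0.01$.

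Together with tameness, we have excluded five events of probability at most $0.01$ each. ∎

We now replace $\Pi$ by a small set of environments, chosen before the strategy.

**Lemma 14.** *Let $m=\lfloor e^\kappa\rfloor$. If $C_0$ is large enough, there are environments $M^1,\dots,M^m$ such that for every sequence satisfying (8) and every strategy with a fixed seed:*

$$\frac1m\sum_{i=1}^m\mathbb P_{M^i}(\mathcal E)\ge0.93.$$

**Proof.** For a blind history $z=(a_t,o_t)_{t\le T}$, let $\lambda_M(z)$ be the product of the probabilities of its outcomes under $M$. Put

$$\Lambda_M(z)=\lambda_M(z)/\mathbb E_{\Pi(M')}[\lambda_{M'}(z)],$$

ignoring histories for which the denominator vanishes. This ratio does not depend on the strategy. For every strategy, $\mathbb P_M(z)=\Lambda_M(z)\,\mathbb P_\Pi(z)$.

*Little information is revealed.* Under $\Pi$, the mean of $\ln\Lambda_M(z)$ is the mutual information $I$ between $M$ and $z$. To bound it, add to the history the defect of every internal node played. This can only increase the information.

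Mutual information is at most the mean KL-divergence from any fixed reference law. As the reference, take the same game with uniformly returned children and with each defect drawn from $\Pi$ when its node is first played. Each returned child contributes $\mathbb E\ln(1+\alpha s_w)\le\alpha^2$. Each new defect is independent of the past, so it contributes its entropy, which is at most $\beta\log_2(4T)\ln(e/\beta)$. Hence

$$I\le\frac{CT\ln^3T}D\le\frac{C\kappa}{C_0}.$$

The negative part of $\ln\Lambda$ has mean at most $\mathbb E[1/\Lambda]\le1$. So for large $C_0$, Markov's inequality gives

$$\mathbb P_\Pi(\Lambda>e^{\kappa/4})\le4(I+1)/\kappa\le0.01.\tag{10}$$

*Sampling.* A *record* $\omega$ consists of a history $z$, a value of $\tau$, and a list of at most $F$ pairs $(v,k)$ with $k<T$. The list describes the first flagged nodes and their play counts when flagged. Whether $\mathcal E$ holds depends only on the environment and the record. The number of possible records is $\exp(O(T^2\ln T))$. For each record define

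$$\psi_\omega(M)=\Lambda_M(z)\,\mathbf 1\{\mathcal E\text{ holds for }(M,\omega),\ \Lambda_M(z)\le e^{\kappa/4}\}\in[0,e^{\kappa/4}].$$

Draw $M^1,\dots,M^m$ independently from $\Pi$. By Hoeffding's inequality,

$$\frac1m\sum_i\psi_\omega(M^i)\ge\mathbb E_\Pi[\psi_\omega]-0.01\tag{11}$$

fails with probability at most $\exp(-2\cdot10^{-4}\,m\,e^{-\kappa/2})$. Since $\kappa\ge C_0\ln^3T$, a union bound shows that some sample satisfies (11) for all records. Fix such a sample.

Given the strategy and the sequence $(b_t)$, the record is a function of $z$. Multiply (11) by $\mathbb P_\Pi(z)$ and sum over $z$. By Lemma 13 and (10),

$$\frac1m\sum_i\mathbb P_{M^i}(\mathcal E)\ge\mathbb P_\Pi(\mathcal E,\ \Lambda\le e^{\kappa/4})-0.01\ge0.93.\qquad∎$$

**Proof of Theorem 6.** Let $\mathcal M$ consist of the tame environments among $M^1,\dots,M^m$. Then $\ln|\mathcal M|\le\kappa$, and $\mathcal M$ is $K$-learnable by Lemma 12.

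Suppose that some strategy attains a per-round bound at level $1/2$ that satisfies (8). Averaging Lemma 14 over its seed gives an $M^i$ with $\mathbb P_{M^i}(\mathcal E)\ge0.93$. This environment is tame, so it lies in $\mathcal M$. In it, the probability that the bound holds and a valid leaf is played within $T$ rounds is at most $0.07$.

On the other hand, (8) gives a round $t\le T$ with $b_t\le g/10$. Every action other than a valid leaf has regret at least $g$. So whenever $\Delta(\pi_t)\le b_t$, the policy $\pi_t$ puts mass at most $0.1$ on such actions. The probability that the bound holds and a valid leaf is played is therefore at least $1/2-0.1=0.4$. This is a contradiction. ∎

**Proof of Corollary 7.** For each large $T$, take the class of Theorem 6 with $K=1$ and $\kappa=T$. Number the nodes of its tree from $0$, starting with the root. Let the actions be the nonnegative integers, interpreted modulo the number of nodes, and let every outcome also reveal $T$.

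The union of these classes is $1$-learnable. Indeed, the strategy of Lemma 12 begins by playing the root, and it thereby learns $T$. A per-round bound for the union is a per-round bound for each of the classes, so Theorem 6 applies for every large $T$. ∎
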